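\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{defin}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{A short proof of consistency for\\ overlapping and nonoverlapping models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the overlapping and nonoverlapping model of Qing (2021), the row nodes of a directed network have mixed memberships in $K_r$ communities, and each column node lies in one of $K_c\ge K_r$ communities. We give a short proof of the main error bounds for the spectral algorithm that fits this model. Apart from textbook linear algebra, it uses only the matrix Bernstein inequality. A single inequality in the $l_1$-norm controls both the successive projection step and the reconstruction of memberships. It improves the row bound by the square root of a condition number. We obtain the column bounds as stated for $K_r=K_c$ and for balanced column communities. The stated column bound for general $K_r<K_c$ is false; we give a counterexample and prove a corrected bound.
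\end{abstract}

\section{Introduction}\label{sec1}
Spectral methods are a standard way to fit blockmodels. When each node has one community, k-means is applied to the leading eigenvectors or singular vectors \citep{RCY,LR,JY}. When memberships are mixed, the rows of the eigenvector matrix lie near a simplex, and its corners can be located by the successive projection (SP) algorithm of \citet{Araujo}; see \citet{PSU} and \citet{MSC}. \citet{Qing} combines the two situations in the overlapping and nonoverlapping model (ONM). The algorithm proposed there, ONA, uses SP for row nodes and k-means for column nodes, and Theorem~6 of that paper, its main theorem, bounds both errors.

Most of the work behind that theorem concerns row nodes. The row bound is quoted from \citet{QW}, who follow \citet{MSC} in bounding first the estimated corners, then the coefficients obtained by inverting the corner matrix, and finally the memberships. The first stage rests on the robustness theorem for SP of \citet{GV}. Its proof treats one step of SP by a five-case optimization over a truncated simplex, and then follows the singular values of the projected corners through an induction. \citet{Jin} give a geometric analysis based on simplicial neighborhoods. \citet{BG} correct a claim in that analysis, sharpen the bounds for the first step and for two corners, and show that the Euclidean bound of \citet{GV} is tight in general.

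This paper makes two contributions. The first is to replace the whole chain for row nodes by one lemma, proved from scratch in about a page. We measure the error of a selected node by the $l_1$-distance from its membership vector to a pure one, and never convert it to a Euclidean distance. After scaling, the corner matrix $V$ satisfies $\|aV\|_2\ge\|a\|_1$. Because the $l_1$-norm is additive over disjoint supports, the corners not yet found satisfy this same inequality after every projection, with no loss. A variance identity then shows that the next selected node is nearly pure, and the inequality that drives the induction also bounds the final memberships. No singular values are tracked and no inverse is perturbed. The second contribution is to show that the general column bound of \citet{Qing} is false as stated, and to correct it.

Several ingredients are not ours. The induction over the steps of SP, and the use of strong convexity to bound the weights of a selected point, come from \citet{GV}. Passing from singular vectors to their projector comes from \citet{MSC}. Condition numbers in the $l_1$-norm are familiar from topic modeling \citep{AGM}. For column nodes we use the standard argument, namely a perturbation bound in the manner of \citet{Wedin} and the counting of \citet{RCY} and \citet[Lemma~5.3]{LR}, and we prove both in full.

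\textbf{\textit{Notations.}}
We write $[m]=\{1,\ldots,m\}$, $e_i$ for a standard basis column vector and $\mathbf 1$ for the all-ones vector. A matrix $M$ has transpose $M'$, rows $M(i,:)$, spectral norm $\|M\|$, Frobenius norm $\|M\|_F$ and largest Euclidean row norm $\|M\|_{2\to\infty}$. Its singular values $\sigma_k(M)$ and eigenvalues $\lambda_k(M)$ are listed in decreasing order, and $\kappa(M)$ is its condition number. We fix $\alpha>0$. Constants in $O(\cdot)$ depend only on $\alpha$ and on any constants in the hypotheses.

\section{The overlapping and nonoverlapping model}\label{sec2}
There are $n_r$ row nodes and $n_c$ column nodes, and $N=n_r+n_c$. The rows of $\Pi_r\in\mathbb R^{n_r\times K_r}$ are probability vectors. Column node $j$ has a label $\ell(j)\in[K_c]$, and $\Pi_c\in\mathbb R^{n_c\times K_c}$ has rows $e'_{\ell(j)}$. Let $P=\rho\tilde P\in\mathbb R^{K_r\times K_c}$, where $0<\rho\le1$ and $\tilde P$ is nonnegative with largest entry~$1$.

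\begin{defin}[\citealp{Qing}]
Under ONM, the matrix $A\in\{0,1\}^{n_r\times n_c}$ has independent entries and mean $\Omega=\Pi_rP\Pi_c'$.
\end{defin}

The following conditions of \citet{Qing} are in force throughout.
\begin{itemize}
\item (I1) $\mathrm{rank}(P)=\mathrm{rank}(\Pi_r)=K_r\le K_c=\mathrm{rank}(\Pi_c)$.
\item (I2) Each of $e_1',\ldots,e_{K_r}'$ is a row of $\Pi_r$. The corresponding nodes are called pure.
\end{itemize}
Let $n_{c,k}$ be the size of the column community $\mathcal T_k=\ell^{-1}(k)$, and let $n_{c,\min}$, $n_{c,\max}$ and $n_{c,(K_r)}$ be the smallest, the largest and the $K_r$-th largest of these sizes. Applying $\Pi_r'$, $P'$ and $\Pi_c$ in turn to a vector in the column space of $\Pi_r$ gives
\begin{equation}\label{sigma}
\sigma_{K_r}(\Omega)\ge\rho\,\sigma_{K_r}(\tilde P)\,\sigma_{K_r}(\Pi_r)\sqrt{n_{c,\min}}>0.
\end{equation}
So $\Omega$ has rank $K_r$. In its compact singular value decomposition $\Omega=U_r\Lambda U_c'$, the columns of $U_r$ span the column space of $\Pi_r$, and those of $U_c$ lie in the column space of $\Pi_c$. Hence
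\begin{equation}\label{structure}
U_rU_r'=\Pi_r(\Pi_r'\Pi_r)^{-1}\Pi_r',\qquad U_c=\Pi_cB_c
\end{equation}
for some $B_c\in\mathbb R^{K_c\times K_r}$. We measure the separation of the rows of $B_c$ by
\begin{equation}\label{sep}
\delta_{c,k}=\min_{l\ne k}\|B_c(k,:)-B_c(l,:)\|_2,\qquad
\delta_c=\min_k\delta_{c,k},\qquad
\beta_c=\min_k n_{c,k}\delta_{c,k}^2 .
\end{equation}
Statements about column nodes assume $K_c\ge2$ and $\delta_c>0$, since otherwise they are void.

\subsection{The spectral algorithm for fitting ONM}
Let $\hat U_r$ and $\hat U_c$ contain the $K_r$ leading left and right singular vectors of $A$. ONA proceeds as follows.
\begin{itemize}
\item \emph{Row step}, applied to $X=\hat U_r$. Select $K_r$ rows $\hat{\mathcal I}$ of $X$ by SP (Appendix~\ref{appSP}) and solve $X=\hat YX(\hat{\mathcal I},:)$ for $\hat Y$. Set the negative entries of $\hat Y$ to zero and rescale each row to sum to one. The result is $\hat\Pi_r$.
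\item \emph{Column step}, applied to $\hat X=\hat U_c$. Find a matrix $M$ with at most $K_c$ distinct rows that minimizes $\|M-\hat X\|_F$. Equal rows of $M$ define the clusters $\hat{\mathcal T}_1,\ldots,\hat{\mathcal T}_{K_c}$.
\end{itemize}
When $X$ has rank $K_r$, the selected rows form a basis of its row space, so $\hat Y$ exists and is unique. A row of $\hat Y$ with no positive entry may be replaced by any probability vector. The column error is the criterion of \citet{JY},
\[
\hat f_c=\min_{\varphi}\max_{k\in[K_c]}\frac{|\mathcal T_k\,\triangle\,\hat{\mathcal T}_{\varphi(k)}|}{n_{c,k}},
\]
where $\varphi$ ranges over permutations of $[K_c]$ and $\triangle$ is the symmetric difference. It can exceed $1$, but it is at most $n_c/n_{c,\min}$.

\subsection{Main results for ONA}
\begin{assum}\label{a1}
$\rho\max(n_r,n_c)\ge\log N$.
\end{assum}
Put $\varpi=\|\hat U_r\hat U_r'-U_rU_r'\|_{2\to\infty}$. Theorem~6 of \citet{Qing} supposes Assumption~\ref{a1} and
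\begin{equation}\label{signal}
\sigma_{K_r}(\Omega)\ge C\sqrt{\rho N\log N}.
\end{equation}
It asserts that, with probability $1-o(N^{-\alpha})$ and for some permutation matrix $\mathcal P_r$,
\begin{align}
\max_i\|e_i'(\hat\Pi_r-\Pi_r\mathcal P_r)\|_1
&=O\Big(\varpi\,\kappa(\Pi_r'\Pi_r)K_r\sqrt{\lambda_1(\Pi_r'\Pi_r)}\Big),\label{Qrow}\\
\hat f_c&=O\Big(\frac{K_rK_c\max(n_r,n_c)\log N}{\sigma_{K_r}^2(\tilde P)\rho\,\delta_c^2\sigma_{K_r}^2(\Pi_r)\,n_{c,(K_r)}n_{c,\min}}\Big),\label{Qgen}\\
\hat f_c&=O\Big(\frac{K^2\max(n_r,n_c)\,n_{c,\max}\log N}{\sigma_K^2(\tilde P)\rho\,\sigma_K^2(\Pi_r)\,n_{c,\min}^2}\Big)\quad\text{if }K_r=K_c=K.\label{Qsq}
\end{align}
The row bound is stated in terms of $\varpi$. Estimating $\varpi$ is the subject of a separate lemma there, which we neither use nor reprove.

Our first lemma contains the entire analysis of the row step.

\begin{lem}\label{lemSP}
Let $V\in\mathbb R^{K_r\times d}$ satisfy $\|V\|_{2\to\infty}\le L$ and
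\begin{equation}\label{l1}
\|aV\|_2\ge\|a\|_1\qquad\text{for every row vector }a .
\end{equation}
Apply the row step to a matrix $X$ of rank $K_r$ with $\|X-\Pi_rV\|_{2\to\infty}\le\epsilon$. Then, for some permutation matrix $\mathcal P_r$,
\[
\max_i\|e_i'(\hat\Pi_r-\Pi_r\mathcal P_r)\|_1\le256L\epsilon .
\]
\end{lem}

The next two lemmas are the standard tools for the column step.

\begin{lem}\label{lemPert}
Let $A\in\{0,1\}^{n_r\times n_c}$ have independent entries and a mean $\Omega$ of rank $K_r$. Then
\[
\|\hat U_c\hat U_c'-U_cU_c'\|_F^2\le8K_r\|A-\Omega\|^2/\sigma_{K_r}^2(\Omega).
\]
If $v\ge\log N$ bounds every row sum and column sum of $\Omega$, then $\|A-\Omega\|\le2(\alpha+2)\sqrt{v\log N}$ with probability at least $1-N^{-\alpha-1}$.
\end{lem}

\begin{lem}\label{lemKM}
Let $B\in\mathbb R^{K_c\times d}$ have distinct rows, and define $\delta_{c,k},\delta_c,\beta_c$ from $B$ as in \eqref{sep}. Apply the column step to a matrix $\hat X$ with $16\|\hat X-\Pi_cB\|_F^2\le\tau$. Then
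\begin{equation}\label{colbounds}
\min(\hat f_c,1)\le\frac{\tau}{\delta_c^2\,n_{c,\min}},\qquad
\hat f_c\le\frac{\tau\,n_c}{\beta_c\,n_{c,\min}} .
\end{equation}
If $\tau<\beta_c$, the first bound holds for $\hat f_c$ itself.
\end{lem}

Together they give the main result, which does not need \eqref{signal}.

\begin{thm}\label{Main}
Under ONM, the output of ONA has the following properties.
\begin{itemize}
\item For row nodes, for every realization of $A$ there is a permutation matrix $\mathcal P_r$ with
\begin{equation}\label{rowbound}
\max_i\|e_i'(\hat\Pi_r-\Pi_r\mathcal P_r)\|_1\le\frac{256\,n_r\varpi}{\sigma_{K_r}(\Pi_r)}
\le256\,\varpi K_r\sqrt{\kappa(\Pi_r'\Pi_r)\lambda_1(\Pi_r'\Pi_r)} .
\end{equation}
\item For column nodes, under Assumption~\ref{a1} and with probability at least $1-N^{-\alpha-1}$, the conclusions of Lemma~\ref{lemKM} hold with
\[
\tau=512(\alpha+2)^2\,\frac{K_r\,\rho\max(n_r,n_c)\log N}{\sigma_{K_r}^2(\Omega)} .
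\]
Moreover, $\beta_c\ge1$ when $K_r=K_c$.
\end{itemize}
\end{thm}

Substituting \eqref{sigma} expresses these bounds in the original parameters.

\begin{cor}\label{corMain}
Under ONM and Assumption~\ref{a1}, with probability at least $1-N^{-\alpha-1}$:
\begin{itemize}
\item[(i)] the bounds \eqref{Qrow} and \eqref{Qsq} hold;
\item[(ii)] the bound \eqref{Qgen} holds if $n_{c,\max}=O(n_{c,\min})$, and also if $K_r=K_c$ and $\tau<1$;
\item[(iii)] for all $K_r\le K_c$ and all community sizes,
\begin{equation}\label{corrected}
\min(\hat f_c,1)=O\Big(\frac{K_r\max(n_r,n_c)\log N}{\sigma_{K_r}^2(\tilde P)\rho\,\delta_c^2\sigma_{K_r}^2(\Pi_r)\,n_{c,\min}^2}\Big).
\end{equation}
\end{itemize}
\end{cor}

For fixed $K_r$, the condition $\tau<1$ follows from \eqref{signal} with $C$ large. We do not prove \eqref{Qgen} in full generality, because it is false. Its replacement \eqref{corrected} saves the factor $K_c$, but has $n_{c,\min}$ in place of $n_{c,(K_r)}$ and truncates $\hat f_c$ at $1$. The truncation has no effect once the bound is below $1$. Section~\ref{sec4} shows that neither of these two changes can be undone.

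\section{The overlapping and degree-corrected nonoverlapping model}\label{sec3}
The same lemmas apply to the degree-corrected model (ODCNM) of \citet{Qing}. There $\Omega=\Pi_rP\Pi_c'\Theta_c$, where $\Theta_c=\mathrm{diag}(\theta_c)$ and the entries of $\theta_c$ range from $\theta_{c,\min}>0$ to $\theta_{c,\max}$.

\subsection{The spectral algorithm for fitting ODCNM}
Let $\Gamma_c$ be $\Theta_c\Pi_c$ with its columns scaled to unit length. Then $U_c=\Gamma_cV_c$ for some $V_c$, and we assume $m_{V_c}=\min_k\|V_c(k,:)\|_2>0$. Let $U_{c,*}$ and $\hat U_{c,*}$ be $U_c$ and $\hat U_c$ with their nonzero rows scaled to unit length. Now $U_{c,*}=\Pi_cB_c$, where $B_c$ consists of the normalized rows of $V_c$, and $\delta_c$ refers to this $B_c$. The algorithm ODCNA is ONA with the column step applied to $\hat U_{c,*}$.

\subsection{Main results for ODCNA}
\begin{thm}\label{MainDC}
Under ODCNM, the output of ODCNA satisfies \eqref{rowbound} for every realization of $A$. Let $v=\max_{k,l}P(k,l)\cdot\max(\theta_{c,\max}n_r,\|\theta_c\|_1)$ and suppose $v\ge\log N$. With probability at least $1-N^{-\alpha-1}$,
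\[
\min(\hat f_c,1)=O\Big(\frac{\theta_{c,\max}^2K_r\,v\,n_{c,\max}\log N}{\sigma_{K_r}^2(P)\theta_{c,\min}^4\delta_c^2m_{V_c}^2\sigma_{K_r}^2(\Pi_r)\,n_{c,\min}^2}\Big).
\]
When $K_r=K_c$, we have $m_{V_c}=1$ and $\delta_c=\sqrt2$.
\end{thm}

This contains the row bound in Theorem~14 of \citet{Qing}. Since $\hat f_c\le(n_c/n_{c,\min})\min(\hat f_c,1)$ and $P(k,l)\le1$, it also gives the column bounds of that theorem when $n_{c,\max}=O(n_{c,\min})$. For unbalanced communities we claim only the form above.

\section{A counterexample}\label{sec4}
The derivation of \eqref{Qgen} in \citet{Qing} uses \eqref{sigma} with $n_{c,(K_r)}$ in place of $n_{c,\min}$. That inequality can fail when $K_r<K_c$, and so can the conclusion drawn from it. In the following example, k-means gains more by splitting a large sparse community than by isolating a small dense one.

\begin{prop}\label{counter}
Let $K_r=1$, $K_c=2$, $n_r=n_c=n$, $\rho=n^{-3/10}$, $\tilde P=(1,\,n^{-1/5})$ and $\mathcal T_1=\{1\}$. Then (I1) and (I2) hold, and so do Assumption~\ref{a1} and \eqref{signal}, for any fixed $C$ and all large $n$. The expression in \eqref{Qgen} has order $n^{-1/10}\log n$, and the one in \eqref{corrected} has order $n^{9/10}\log n$. However, $\hat f_c\ge n/144-1$ with probability tending to one.
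\end{prop}

Thus \eqref{Qgen} fails even for $\min(\hat f_c,1)$, and \eqref{corrected} fails without the truncation. The proposition plays no part in the proofs of the upper bounds.

\section{Discussions}\label{sec5}
The row bound for ONA is a deterministic fact, and it is easiest to prove in the norm in which it is stated. Our proof uses nothing about $\Omega$ except that its column space is that of $\Pi_r$. It therefore applies to the same row step under the models of \citet{MSC} and \citet{QW}. The gain in the condition number is compatible with the tightness result of \citet{BG}, which concerns the Euclidean error of the corners. We have not tried to optimize the constants or the dependence on $K_r$.

\appendix
\section{Successive Projection algorithm}\label{appSP}
Given row vectors $x_1,\ldots,x_{n_r}$, SP selects indices $i_1,\ldots,i_{K_r}$ one at a time. Once $i_1,\ldots,i_t$ are chosen, let $Q$ be the orthogonal projector onto the orthogonal complement of $x_{i_1},\ldots,x_{i_t}$, with $Q=I$ for $t=0$. The next index $i_{t+1}$ is any maximizer of $\|x_iQ\|_2$.

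\section{Proofs under ONM}
\subsection{Proof of Lemma \ref{lemSP}}
\begin{proof}
Write $x_i$ and $\pi_i$ for the rows of $X$ and $\Pi_r$, and put $\eta=32L\epsilon$. Two probability vectors are at $l_1$-distance at most $2$, so we may assume $\eta\le1/4$. As $L\ge1$ by \eqref{l1}, we have $\epsilon\le\eta/32\le1/128$. We show by induction on $t$ that, after relabeling the communities,
\begin{equation}\label{ind}
\|\pi_{i_k}-e_k'\|_1\le\eta\qquad\text{for all }k\le t .
\end{equation}
This is vacuous for $t=0$. Whenever it holds, \eqref{l1} and the triangle inequality give, for every $a$ and every $b$ supported on $[t]$,
\begin{equation}\label{key}
\Big\|aV+\sum_{k\le t}b_kx_{i_k}\Big\|_2
\ge\Big\|a+\sum_{k\le t}b_k\pi_{i_k}\Big\|_1-\epsilon\|b\|_1
\ge\|a+b\|_1-(\eta+\epsilon)\|b\|_1 .
\end{equation}

\emph{The projected corners.} Suppose \eqref{ind} holds for some $t<K_r$. Let $Q$ be the current projector, $w_k=e_k'VQ$ and $m=\max_k\|w_k\|_2\le L$. If $a$ vanishes on $[t]$, then $aVQ$ has the form on the left of \eqref{key} for some $b$, and $\|a+b\|_1=\|a\|_1+\|b\|_1$. Hence $\|aVQ\|_2\ge\|a\|_1$. In particular,
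\[
m\ge1,\qquad\|w_k-w_l\|_2\ge2\quad\text{for distinct }k,l>t .
\]
For $k\le t$ we have $x_{i_k}Q=0$, so $w_k=(e_k'-\pi_{i_k})VQ+(\pi_{i_k}V-x_{i_k})Q$ has norm at most $\eta m+\epsilon$.

\emph{The next node.} Let $p=\pi_{i_{t+1}}$ and $w=pVQ=\sum_kp_kw_k$. By (I2), some pure node $i$ has $\|x_iQ\|_2\ge m-\epsilon$, so the selection rule gives $\|w\|_2\ge m-2\epsilon$. Relabel the communities beyond $t$ so that $w_{t+1}$ is the nearest to $w$ among $w_{t+1},\ldots,w_{K_r}$. Then $\|w_k-w\|_2\ge1$ for $k>t+1$, while $\|w_k-w\|_2\ge(1-\eta)m-3\epsilon\ge1/2$ for $k\le t$. Therefore
\[
\frac{1-p_{t+1}}4\le\sum_kp_k\|w_k-w\|_2^2=\sum_kp_k\|w_k\|_2^2-\|w\|_2^2\le m^2-(m-2\epsilon)^2\le4L\epsilon .
\]
Thus $\|p-e_{t+1}'\|_1=2(1-p_{t+1})\le\eta$, which completes the induction.

\emph{The memberships.} Fix $i$, and let $b=\hat Y(i,:)$ and $s=\|b-\pi_i\|_1$. Apply \eqref{key} with $t=K_r$ and $a=-\pi_i$. Its left side is $\|x_i-\pi_iV\|_2$, so $\epsilon\ge s-(\eta+\epsilon)(1+s)$ and
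\[
s\le\frac{\eta+2\epsilon}{1-\eta-\epsilon}\le2\eta\le\frac12 .
\]
Since $\pi_i\ge0$, the positive part $b_+$ of $b$ is also within $s$ of $\pi_i$. So $b_+\ne0$, and rescaling moves it by $\big|\|b_+\|_1-1\big|\le s$. The error in row $i$ is at most $2s\le4\eta\le256L\epsilon$.
\end{proof}

\subsection{Proof of Lemma \ref{lemPert}}
\begin{proof}
Let $E=A-\Omega$ and $R=I-\hat U_c\hat U_c'$. Since $\Omega$ has rank $K_r$, we have $\|AR\|=\sigma_{K_r+1}(A)\le\|E\|$, and so $\|\Omega R\|\le2\|E\|$. The two projectors have equal rank and $U_c'=\Lambda^{-1}U_r'\Omega$, hence
\[
\|\hat U_c\hat U_c'-U_cU_c'\|_F^2=2\|U_c'R\|_F^2\le2K_r\|\Lambda^{-1}U_r'\Omega R\|^2\le8K_r\|E\|^2/\sigma_{K_r}^2(\Omega).
\]

The matrix Bernstein inequality \citep[Theorem~1.6]{Tropp} says the following. If finitely many independent centered $n_r\times n_c$ matrices $Z_k$ satisfy $\|Z_k\|\le1$, $\|\sum_k\mathbb EZ_kZ_k'\|\le v$ and $\|\sum_k\mathbb EZ_k'Z_k\|\le v$, then
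\[
\mathbb P\Big(\Big\|\sum_kZ_k\Big\|\ge x\Big)\le N\exp\Big(-\frac{x^2/2}{v+x/3}\Big)\qquad\text{for all }x\ge0 .
\]
Apply it to the matrices $E(i,j)e_ie_j'$. Their two variance matrices are diagonal, with entries at most the row sums and the column sums of $\Omega$. Take $c=2(\alpha+2)$ and $x=c\sqrt{v\log N}\le cv$. Then $v+x/3\le cv$, so the probability is at most $N^{1-c/2}=N^{-\alpha-1}$.
\end{proof}

\subsection{Proof of Lemma \ref{lemKM}}
\begin{proof}
The matrix $\Pi_cB$ competes with the minimizer $M$, so $\|M-\Pi_cB\|_F\le2\|\hat X-\Pi_cB\|_F\le\sqrt\tau/2$. Call node $j$ bad if $\|M(j,:)-B(\ell(j),:)\|_2\ge\delta_{c,\ell(j)}/2$, and good otherwise. Then
\[
\sum_{j\text{ bad}}\delta_{c,\ell(j)}^2\le\tau .
\]
By the triangle inequality, good nodes from different communities lie in different clusters.

If $\tau<\beta_c$, every community has a good node. There are only $K_c$ clusters, so the good nodes of each $\mathcal T_k$ lie in a single cluster $\hat{\mathcal T}_{\varphi(k)}$, and $\varphi$ is a permutation. Every node of $\mathcal T_k\triangle\hat{\mathcal T}_{\varphi(k)}$ is then bad, so $\hat f_c\le\tau/(\delta_c^2n_{c,\min})$. The second bound follows because $\beta_c\le n_c\delta_c^2$.

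If $\tau\ge\beta_c$, both bounds are trivial, because $\beta_c\ge\delta_c^2n_{c,\min}$ and $\hat f_c\le n_c/n_{c,\min}$.
\end{proof}

\subsection{Proof of Theorem \ref{Main}}
\begin{proof}
Neither step of ONA changes its output if the input rows undergo a common linear isometry and a common rescaling. So we may apply the row step to $X=\sqrt{n_r}\,\hat U_r\hat U_r'$ and the column step to $\hat X=\hat U_c\hat U_c'$.

For row nodes, put $V=\sqrt{n_r}\,(\Pi_r'\Pi_r)^{-1}\Pi_r'$. The rows of $\Pi_r$ are probability vectors, so
\[
\sqrt{n_r}\,\|a\|_1=\|aV\Pi_r\|_1\le\|aV\|_1\le\sqrt{n_r}\,\|aV\|_2 ,
\]
which is \eqref{l1}. By \eqref{structure}, Lemma~\ref{lemSP} applies with $\epsilon=\sqrt{n_r}\,\varpi$ and $L=\|V\|=\sqrt{n_r}/\sigma_{K_r}(\Pi_r)$. This gives the first inequality in \eqref{rowbound}. The second follows from $n_r=\|\Pi_r\mathbf 1\|_2^2\le K_r\lambda_1(\Pi_r'\Pi_r)$.

For column nodes, Lemma~\ref{lemPert} with $v=\rho\max(n_r,n_c)$ gives $16\|\hat X-U_cU_c'\|_F^2\le\tau$ with the stated probability. Apply Lemma~\ref{lemKM} to $B=B_cU_c'$, whose rows are at the same mutual distances as those of $B_c$. If $K_r=K_c$, then $U_cU_c'=\Pi_c(\Pi_c'\Pi_c)^{-1}\Pi_c'$, so $B(k,:)$ is the indicator of $\mathcal T_k$ divided by $n_{c,k}$. Rows $k\ne l$ then have squared distance $1/n_{c,k}+1/n_{c,l}$, and $\beta_c\ge1$.
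\end{proof}

\subsection{Proof of Corollary \ref{corMain}}
\begin{proof}
The bound \eqref{Qrow} follows from \eqref{rowbound}, as a condition number is at least $1$. By \eqref{sigma},
\[
\tau=O\Big(\frac{K_r\max(n_r,n_c)\log N}{\sigma_{K_r}^2(\tilde P)\rho\,\sigma_{K_r}^2(\Pi_r)\,n_{c,\min}}\Big).
\]
The first bound in \eqref{colbounds} is now \eqref{corrected}. If $K_r=K_c$ and $\tau<1$, it holds without truncation and $n_{c,(K_r)}=n_{c,\min}$, which gives \eqref{Qgen}. In the second bound in \eqref{colbounds}, use $n_c\le K_cn_{c,\max}$. With $\beta_c\ge1$ this gives \eqref{Qsq}. With $\beta_c\ge\delta_c^2n_{c,\min}$ and $n_{c,\max}=O(n_{c,\min})$ it gives \eqref{Qgen}.
\end{proof}

\subsection{Proof of Proposition \ref{counter}}
\begin{proof}
Put $q=n^{-1/2}$ and $\omega=(\rho,q,\ldots,q)'$, so that $\Omega=\mathbf 1\omega'$ and $\|\omega\|_2\to1$. Then
\[
\sigma_1(\Omega)\sim\sqrt n,\quad\delta_c\sim\rho,\quad\sigma_1(\tilde P)\to1,\quad\sigma_1^2(\Pi_r)=n,\quad n_{c,(1)}=n-1,\quad n_{c,\min}=1 .
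\]
All claims except the last follow by substitution. Below, $O_P$ and $o_P$ denote orders in probability.

We first show that $\hat U_c$ is essentially the vector of column degrees $d_j$. Let $E=A-\Omega$ and $u=\mathbf 1/\sqrt n$, and write $\hat U_r=cu+h$ with $h\perp u$, choosing the sign so that $c\ge0$. Lemma~\ref{lemPert}, applied to $A'$, gives $\|E\|^2=O_P(n^{7/10}\log n)$ and $\|h\|_2\le2\|E\|/\sigma_1(\Omega)$. Hence $c=1-o_P(1)$ and $\|E'h\|_2=O_P(n^{1/5}\log n)$. Since $\Omega'h=0$,
\[
\sigma_1(A)\hat U_c=A'\hat U_r=cA'u+E'h,\qquad (A'u)_j=d_j/\sqrt n .
\]
Let $\xi_1=0$ and $\xi_j=(d_j-nq)/\sqrt{nq(1-q)}$ for $j\ge2$. As $d_1/\sqrt n=O_P(n^{1/5})$, the vector
\[
z=\frac{\sigma_1(A)\hat U_c/c-\sqrt n\,q\mathbf 1}{\sqrt{q(1-q)}}
\]
satisfies $\|z-\xi\|_2=O_P(n^{9/20}\log n)=o_P(\sqrt n)$. It has the same optimal k-means partitions as $\hat U_c$.

The variables $\xi_2,\ldots,\xi_n$ are independent standardized binomials with $nq(1-q)\to\infty$. They are asymptotically standard normal, and each of their moments is bounded in $n$. By Chebyshev's inequality,
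\[
\frac1n\sum_j\xi_j\to0,\qquad\frac1n\sum_j|\xi_j|\to\sqrt{2/\pi},\qquad\frac1n\sum_j\xi_j^4\to3\qquad\text{in probability.}
\]

For a partition into two clusters, let $W$ be the orthogonal projector onto the vectors that are constant on each cluster. The k-means cost is $\|z\|_2^2-\|Wz\|_2^2$. Let $W$ belong to an optimal partition and $W_0$ to the partition by the sign of $\xi$. Then
\[
\|W\xi\|_2\ge\|W_0\xi\|_2-2\|z-\xi\|_2\ge\frac{\|\xi\|_1}{\sqrt n}-o_P(\sqrt n)=\big(\sqrt{2/\pi}-o_P(1)\big)\sqrt n .
\]
Let $T$ be the smaller optimal cluster, and put $t=|T|$, $S=\sum_{j\in T}\xi_j$ and $S_0=\sum_j\xi_j$. H\"older's inequality gives $S^2\le t^{3/2}\|\xi\|_4^2$. Reading $S^2/t$ as $0$ if $t=0$, we get
\[
\|W\xi\|_2^2=\frac{S^2}t+\frac{(S_0-S)^2}{n-t}\le\frac{3S^2}t+\frac{4S_0^2}n\le6\sqrt{tn}+o_P(n).
\]
Since $2/\pi>1/2$, the last two displays force $t\ge n/144$ with probability tending to one. Whichever cluster is matched with $\mathcal T_1=\{1\}$ contains at least $t-1$ other nodes, so $\hat f_c\ge t-1$.
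\end{proof}

\section{Proofs under ODCNM}
\subsection{Proof of Theorem \ref{MainDC}}
\begin{proof}
As in \eqref{sigma}, $\sigma_{K_r}(\Omega)\ge\theta_{c,\min}\sigma_{K_r}(P)\sigma_{K_r}(\Pi_r)\sqrt{n_{c,\min}}$. So $\Omega$ still has the column space of $\Pi_r$, and the proof of \eqref{rowbound} is unchanged.

For column nodes, $U_{c,*}U_c'$ and $\hat U_{c,*}\hat U_c'$ are the row-normalized versions of $U_cU_c'$ and $\hat U_c\hat U_c'$. Since $U_c=\Gamma_cV_c$, each row of $U_cU_c'$ has norm at least $m_c=\theta_{c,\min}m_{V_c}/(\theta_{c,\max}\sqrt{n_{c,\max}})$. The normalized versions of vectors $x\ne0$ and $y$ differ by at most $2\|x-y\|_2/\|x\|_2$, so
\[
\|\hat U_{c,*}\hat U_c'-U_{c,*}U_c'\|_F\le\frac2{m_c}\|\hat U_c\hat U_c'-U_cU_c'\|_F .
\]
All row and column sums of $\Omega$ are at most $v$. By Lemma~\ref{lemPert}, with the stated probability Lemma~\ref{lemKM} applies to $\hat X=\hat U_{c,*}\hat U_c'$ and $B=B_cU_c'$ with $\tau=O\big(K_rv\log N/(m_c^2\sigma_{K_r}^2(\Omega))\big)$. Its first bound is the claim. Finally, $V_c'V_c=U_c'U_c=I$. If $K_r=K_c$, then $V_c$ is orthogonal, so $m_{V_c}=1$ and $\delta_c=\sqrt2$.
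\end{proof}

\end{document}
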